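# On the orthogonal discretization of isotropic covariograms with infinite range

Claude

*Autonomous unpublished manuscript*

In this article, we ask which isotropic covariograms in $\mathbb{R}^d$ can be expanded exactly on a window of lags $[0,R]$, with nonnegative coefficients, in Bessel functions that are orthogonal on that window for the weight $h^{d-1}$. Such expansions are known to exist when the covariogram vanishes beyond the window. We show that this assumption can be dropped, up to a sharp limit on smoothness and dimension, if the basis is given the same boundary condition as the covariogram. The Matérn covariogram of smoothness $\nu$ has an expansion on every window if $d+4\nu\le 7$, and on no window otherwise. The first half of this statement follows from a convexity criterion of Pólya type, which for $d\le5$ also covers every completely monotone covariogram vanishing at infinity. For integrable covariograms valid in all dimensions, we give a necessary and sufficient spectral condition for expansions to exist on all long windows. When $d\ge7$, the only covariograms with an expansion on every window are multiples of a single basis function.

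Keywords: Dini series, Fourier-Bessel series, Matérn class, node selection, Pólya criterion, positive definiteness.

## 1. Introduction

A convenient way to obtain a valid covariogram without a parametric model is to fit a sum of Bessel functions with nonnegative coefficients, as proposed by Shapiro and Botha (1991). The quality of the fit depends on the frequencies, or nodes, of the sum. Gorsich and Genton (2004) took the nodes to be zeros of a Bessel function. The basis is then orthogonal on the window of lags, and their Theorem 1 states that a valid covariogram vanishing beyond the window has nonnegative coefficients. For such a covariogram, orthogonal projection satisfies the positivity constraints automatically.

Many models in common use never vanish. For them no series of this kind is exact, because every term is zero at the end of the window. Gorsich and Genton mention that Dini series provide other orthogonal bases, and their Table 1 contains an unexplained contrast: the computed coefficients are all positive for three Matérn models, but not for the Gaussian models. This suggests the following question. Which covariograms of infinite range have a nonnegative expansion in *some* orthogonal Bessel basis, and how should the basis be chosen?

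Earlier work gives nonnegative expansions of other kinds. The extension theory of Krein (1940) describes all spectral measures that reproduce a covariogram on an interval, with no requirement of orthogonality in the lag. Stein (2002), Gneiting *et al.* (2006) and Bachmayr *et al.* (2020) modify a model outside the window so that it has finite range. The resulting series are orthogonal on an enlarged domain, and their coefficients depend on the modification. Gonçalves *et al.* (2023) use Dini series with the Neumann condition to construct radial kernels. Robin conditions are used to reduce boundary effects in differential equation models of Matérn fields, where they are known to be exact for the exponential model on the line (Daon and Stadler 2018, Khristenko *et al.* 2019). The closest positive result is the classical fact, related to the criterion of Pólya (1949), that a convex decreasing function on an interval has nonnegative cosine coefficients of positive frequency. Among Matérn models it covers $d=1$ and $\nu\le1/2$.

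We show that the exact range for the Matérn class is $d+4\nu\le7$, whatever the length of the window. It includes Whittle's model $hK_1(h)$ in $\mathbb{R}^2$ and $\mathbb{R}^3$, and the exponential model up to $\mathbb{R}^5$. To our knowledge, neither this threshold nor the general criteria behind it have appeared before.

Section 2 describes all orthogonal choices of nodes. Section 3 selects one of them and gives a sufficient condition for positivity on every window. Section 4 establishes the limit on smoothness and dimension and settles the Matérn class. Section 5 contains examples, and the proofs are collected in the appendix.

## 2. Orthogonal discretizations

All covariograms are assumed continuous and isotropic. Put $m=d/2$ and $\Omega_d(x)=\Gamma(m)(2/x)^{m-1}J_{m-1}(x)$. A covariogram is valid in $\mathbb{R}^d$ if and only if

$$c(h)=\int_{[0,\infty)}\Omega_d(th)\,F(dt) \tag{1}$$

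for a finite positive measure $F$ (Schoenberg 1938). We write $\phi_t(h)=\Omega_d(th)$ and $\Delta g=g''+(d-1)g'/h$, so that $\Delta\phi_t=-t^2\phi_t$. For a window $[0,R]$, let

$$\langle g_1,g_2\rangle=\int_0^R g_1(h)g_2(h)h^{d-1}\,dh,\qquad I(t)=\langle c,\phi_t\rangle. \tag{2}$$

An *orthogonal discretization* of $c$ on $[0,R]$ is a finite or infinite expansion

$$c(h)=\sum_j p_j\Omega_d(t_jh),\qquad 0\le h\le R, \tag{3}$$

with $p_j\ge0$ and distinct nodes $t_j\ge0$, in which the $\phi_{t_j}$ are pairwise orthogonal for (2). Since $\sum_jp_j=c(0)$ and $|\Omega_d|\le1$, the convergence is uniform. Every partial sum is a valid covariogram in $\mathbb{R}^d$.

Define the boundary operator $\mathcal{B}g=Rg'(R)+bg(R)$, where $b=\infty$ stands for $\mathcal{B}g=g(R)$. For $t>0$, the equation $\mathcal{B}\phi_t=0$ reads

$$xJ_m(x)=bJ_{m-1}(x),\qquad x=tR. \tag{4}$$

The value $b=\infty$ gives the Fourier-Bessel nodes, and finite values give the Dini nodes. There are no other orthogonal choices.

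**Lemma 1.** *(a) In any orthogonal discretization, the nodes solve $\mathcal{B}\phi_t=0$ for a common $b\in\mathbb{R}\cup\{\infty\}$, and $I(t)\ge0$ at every solution $t\ge0$ of this equation.*

*(b) Conversely, let $0<b<\infty$, and let $t_1<t_2<\cdots$ be the positive solutions of (4). If $I(t_j)\ge0$ for all $j$, then (3) holds with*

$$p_j=\frac{I(t_j)}{\|\phi_{t_j}\|^2},\qquad \|\phi_{t_j}\|^2=\frac{R^d}{2}\,\Omega_d(t_jR)^2\left(1+\frac{b(b-d+2)}{t_j^2R^2}\right). \tag{5}$$

## 3. Node selection by the boundary condition

Let $\Phi$ be the class of nonzero covariograms that are valid in every dimension and vanish at infinity. By Schoenberg (1938), these are the functions

$$c(h)=\psi(h^2),\qquad \psi(u)=\int_{(0,\infty)}e^{-su}\rho(ds), \tag{6}$$

with $\rho$ a finite nonzero positive measure. All of them have infinite range. We choose $b$ so that $\mathcal{B}c=0$, that is,

$$b=-Rc'(R)/c(R)>0, \tag{7}$$

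and call the positive solutions of (4) the *matched nodes*. Theorem 3 below shows that no other value of $b$ can work when $d\ge3$.

**Theorem 1.** *Let $1\le d\le6$ and $c\in\Phi$. Suppose that*

$$q(u)=u^{(d+1)/4}\psi''(u)\quad\text{is convex on }(0,\infty). \tag{8}$$

*Then for every $R>0$ the matched nodes give an orthogonal discretization of $c$ on $[0,R]$, and all its coefficients are strictly positive.*

Condition (8) is similar in form to the criteria of Askey (1973) and Gneiting (2001), and like them it rests on the positivity of integrals of Bessel functions. Those criteria control an integral over the whole half-line. Here the integral stops at $R$ and leaves boundary terms of both signs, which we control through (7) and the log-convexity of $\psi$.

Theorem 1 requires no rate of decay. Moreover, (8) is preserved under rescaling and mixing, although the nodes depend nonlinearly on $c$. We shall see that $e^{-h}$ satisfies (8) for $d\le5$. By Bernstein's theorem, Theorem 1 therefore applies in these dimensions to every nonzero completely monotone covariogram vanishing at infinity.

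## 4. The limit on smoothness and dimension

Suppose now that $c\in\Phi$ is integrable, meaning that

$$\int_0^\infty c(h)h^{d-1}\,dh<\infty. \tag{9}$$

Up to a constant factor, its spectral density is

$$f(t)=\int_0^\infty c(h)\phi_t(h)h^{d-1}\,dh=\frac{\Gamma(m)}{2}\int s^{-m}e^{-t^2/(4s)}\rho(ds), \tag{10}$$

which is positive and decreasing. At a positive solution of (4) with $b$ finite, integration by parts gives

$$I(t)=f(t)+R^{d-2}\Omega_d(tR)\left(\frac{\mathcal{B}c}{t^2}-\frac{\mathcal{B}\Delta c}{t^4}\right)-\frac1{t^4}\int_R^\infty(\Delta^2c)\,\phi_t\,h^{d-1}\,dh. \tag{11}$$

Along the nodes, $\Omega_d(tR)$ alternates in sign and has size $t^{-(d-1)/2}$. The single parameter $b$ can cancel $\mathcal{B}c$, but in general it cannot also cancel $\mathcal{B}\Delta c$. An oscillation of size $t^{-(d+7)/2}$ remains, and $f$ has to dominate it. The next theorem makes this precise.

**Theorem 2.** *Let $d\ge1$, and let $c\in\Phi$ satisfy (9). Then $c$ has an orthogonal discretization on all sufficiently long windows if and only if*

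$$\liminf_{t\to\infty}t^{(d+7)/2}f(t)>0. \tag{12}$$

*More precisely:*

*(a) If (12) holds, the matched nodes give strictly positive coefficients for all large $R$.*

*(b) If (12) fails, an orthogonal discretization on $[0,R]$ can exist only when $(\Delta c/c)'(R)=0$. These values of $R$ have no accumulation point in $(0,\infty)$.*

The same exponent gives an obstruction for arbitrary valid covariograms. In the notation of (1), consider the condition

$$\int(1+t)^{\alpha}F(dt)<\infty, \tag{13}$$

which always holds for $\alpha\le0$.

**Theorem 3.** *Let $c$ be valid in $\mathbb{R}^d$, $d\ge1$.*

*(a) If (13) holds with $\alpha=(3-d)/2$ and $c(R)\ne0$, then any orthogonal discretization on $[0,R]$ has $b=-Rc'(R)/c(R)$.*

*(b) If (13) holds with $\alpha=(7-d)/2$ and $c$ has an orthogonal discretization on $[0,R]$, then $c\,(\Delta c)'=c'\,\Delta c$ at $h=R$.*

*(c) If (13) holds with $\alpha=(7-d)/2$ and $c$ has an orthogonal discretization on all sufficiently short windows, then $c(h)=c(0)\Omega_d(\tau h)$ for some $\tau\ge0$.*

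For $d\ge7$, parts (b) and (c) need no assumption beyond validity. Hence Theorem 1 has no counterpart in those dimensions.

For the Matérn class the sufficient and the necessary conditions meet. Write $M_\nu(h)=h^\nu K_\nu(h)$.

**Theorem 4.** *Let $c(h)=M_\nu(ah)$ with $\nu>0$ and $a>0$, and let $d\ge1$. If $d+4\nu\le7$, the matched nodes give an orthogonal discretization with strictly positive coefficients on every window. If $d+4\nu>7$, there is no orthogonal discretization on any window.*

In the first case, $f(t)$ is proportional to $(a^2+t^2)^{-\nu-d/2}$. For a fixed window, (5) and (11) then give $p_j=O(j^{-1-2\nu})$. The uniform error after $n$ terms is therefore $\sum_{j>n}p_j=O(n^{-2\nu})$.

Somewhat smoother models can be reached by requiring the derivatives of the basis functions to be orthogonal instead. This uses the classical passage from dimension $d$ to dimension $d+2$ by $c\mapsto-c'/h$ (Matheron 1965).

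**Theorem 5.** *Let $c(h)=M_\nu(ah)$ with $\nu>1$ and $a>0$, and let $R>0$. There is an expansion (3) with $p_j\ge0$ in which the derivatives $\phi_{t_j}'$ are pairwise orthogonal for (2) if and only if $d+4\nu\le9$. In that case one may use the node $0$ together with the matched nodes of $M_{\nu-1}(ah)$ in dimension $d+2$, and all coefficients are strictly positive.*

This covers the widely used model $\nu=3/2$ in $\mathbb{R}^2$ and $\mathbb{R}^3$.

## 5. Examples

Take $c(h)=e^{-h}$, $d=3$ and $R=1$. Then $b=1$, the matched nodes are $t_j=(j-\frac12)\pi$, and (5) gives

$$e^{-h}=\sum_{j=1}^\infty\frac{4t_j\left(t_j+(-1)^je^{-1}\right)}{(1+t_j^2)^2}\,\frac{\sin(t_jh)}{t_jh},\qquad 0\le h\le1. \tag{14}$$

With the Fourier-Bessel nodes $t_j=j\pi$, projection gives instead

$$p_j=\frac{2t_j^2\left(2-(-1)^je^{-1}(3+t_j^2)\right)}{(1+t_j^2)^2}. \tag{15}$$

These coefficients alternate in sign and do not tend to zero. Table 1 compares the two sets.

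**Table 1.** *First coefficients of $e^{-h}$ on $[0,1]$ in $\mathbb{R}^3$*

| Nodes | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
|---|---|---|---|---|
| Matched, (14) | 0.629 | 0.178 | 0.060 | 0.034 |
| Fourier-Bessel, (15) | 1.125 | −0.657 | 0.788 | −0.715 |

The three Matérn entries in Table 1 of Gorsich and Genton (2004) have $(d,\nu)=(2,1)$, $(3,1)$ and $(3,2)$, so that $d+4\nu=6$, $7$ and $11$. The first two have exact positive expansions on every window once the nodes are matched. The third has no orthogonal discretization. This does not conflict with their computation, which uses 100 sampled lags and values $c(1)<10^{-41}$. For their Gaussian entries $e^{-sh^2}$, condition (12) fails and $(\Delta c/c)'=8s^2h$ has no positive zero, so no window admits an orthogonal discretization.

The models $(1+h^\alpha)^{-\lambda}$ with $0<\alpha\le1$ and $\lambda>0$ are completely monotone. Theorem 1 applies to them for $d\le5$, including the long-memory cases in which (9) fails. For $\exp(-h^\alpha)$ with $0<\alpha<2$, the density $f$ is asymptotic to a positive multiple of $t^{-d-\alpha}$ (Blumenthal and Getoor 1960). By Theorem 2, all long windows work if and only if $d+2\alpha\le7$. For $d\le3$ this is the whole range $0<\alpha<2$.

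## 6. Conclusions

A finite range is not needed for orthogonal projection to give nonnegative coefficients. Under the convexity condition (8), in dimensions up to six, it is enough to adapt the nodes to one number, the logarithmic slope of the covariogram at the largest lag. The obstacles are smoothness at the origin and dimension, and for the Matérn class they are described exactly by $d+4\nu\le7$.

Our results concern the true covariogram and the continuous inner product (2). With data, $b$ must be estimated and the integrals replaced by sums, and the estimated coefficients may be negative. We have not analyzed these errors.

## Appendix

Throughout, $k=m-\frac12=(d-1)/2$, and $C$ denotes positive constants that may change from line to line. Standard facts on Bessel functions are taken from Watson (1958). In particular, $\Omega_d'(x)=-(x/d)\Omega_{d+2}(x)$, and $\Omega_d$ and each of its derivatives are $O((1+x)^{-k})$ on $[0,\infty)$.

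**Proof of Lemma 1:** Green's formula gives

$$(t^2-s^2)\langle\phi_t,\phi_s\rangle=R^{d-1}\left(\phi_t\phi_s'-\phi_t'\phi_s\right)(R).$$

Orthogonality therefore means that the nonzero vectors $(\phi_{t_j}(R),\phi'_{t_j}(R))$ lie on one line through the origin. This line defines $b$. If $\mathcal{B}\phi_t=0$, termwise integration of (3) shows that $I(t)=p_j\|\phi_t\|^2$ when $t=t_j$, and that $I(t)=0$ when $t$ is not a node. This proves (a).

For $0<b<\infty$, the $\phi_{t_j}$ are the radial eigenfunctions of the Robin Laplacian on the ball. They form a complete orthogonal system for (2), with the norms stated in (5). The $t_j$ grow linearly and the $p_j$ at most polynomially, so

$$w(\tau,h)=\sum_jp_je^{-\tau t_j^2}\phi_{t_j}(h)$$

is smooth for $\tau>0$. It satisfies $\partial_\tau w=\Delta w$ and $\mathcal{B}w=0$, and it tends to $c$ in norm as $\tau\to0$. Put $v=(w-\max|c|)_+$. Then

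$$\frac12\frac{d}{d\tau}\|v\|^2=-\|\partial_hv\|^2-bR^{d-2}v(\tau,R)w(\tau,R)\le0,$$

and $\|v\|\to0$ as $\tau\to0$. Hence $v=0$, and $\sum_jp_je^{-\tau t_j^2}=w(\tau,0)\le\max|c|$. Since $p_j\ge0$, letting $\tau\to0$ gives $\sum_jp_j<\infty$. The series (3) thus converges uniformly, and by completeness its sum is $c$. □

For Theorem 1 we need two inequalities. Set $y(x)=x^{1/2}J_m(x)$ and $z(x)=x^{1/2}J_{m-1}(x)$. These functions have no common positive zero, and

$$y'=z-ky/x,\qquad z'=kz/x-y. \tag{16}$$

Equation (4) becomes $xy=bz$. Define

$$S(x)=\int_0^xy(h)\,dh,\qquad H(x)=\int_0^xh^{3/2}J_{m+1}(h)\,dh,\qquad G(x)=\int_0^x2hH(h)\,dh.$$

Differentiation, using (16) and $J_{m+1}=2mJ_m/x-J_{m-1}$, verifies that

$$H=(k+2)S-xy, \tag{17}$$

$$G=(k+2)\left[x^2-(k+4)(k-1)\right]S+(k+4)\left[x^2z-(k+2)xy\right]. \tag{18}$$

We use the following known result, which comes from the sums of squares method of Gasper (1975) and is contained in Theorem 6.1(i) of Cho and Yun (2018, arXiv version). If $A>0$, $B_1,B_2\ge A+\frac12$ and $B_1+B_2=3A+\frac12$, then ${}_1F_2(A;B_1,B_2;-x^2/4)\ge0$ for all $x>0$.

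Termwise integration shows that $S$ and $G$ are positive multiples of

$$x^{m+3/2}\,{}_1F_2\left(\tfrac m2+\tfrac34;\,m+1,\tfrac m2+\tfrac74;-\tfrac{x^2}4\right)\quad\text{and}\quad x^{m+11/2}\,{}_1F_2\left(\tfrac m2+\tfrac74;\,m+2,\tfrac m2+\tfrac{15}4;-\tfrac{x^2}4\right),$$

respectively. Both parameter sets qualify when $m\ge\frac12$, so

$$S\ge0,\qquad G\ge0. \tag{19}$$

The first of these inequalities goes back to Makai (1952).

Let $\xi_1<\xi_2$ be the first two positive zeros of $J_m$. For $d=1,\dots,6$, the values of $\xi_1$ exceed $3.1,\,3.8,\,4.4,\,5.1,\,5.7,\,6.3$, and those of $\xi_2$ exceed $6.2,\,7.0,\,7.7,\,8.4,\,9.0,\,9.7$. In particular,

$$\xi_1>k+3,\qquad \xi_2>k+6. \tag{20}$$

**Lemma 2.** *Let $1\le d\le6$, $b>0$, $x>\xi_1$ and $xy(x)=bz(x)$.*

*(a) If $z(x)>0$, then $S(x)>0$ and $G(x)\ge2x^2z(x)$.*

*(b) If $z(x)<0$, then $(k+2)S(x)>(d-b)|z(x)|$.*

**Proof:** (a) Here $y(x)>0$. Let $\xi$ be the largest zero of $y$ below $x$. Since $y<0$ on $(\xi_1,\xi_2)$, we have $\xi\ge\xi_2$. On $(\xi,x]$ we have $y>0$ and $(h^{-k}z)'=-h^{-k}y<0$, so $z>0$ on $[\xi,x]$. Also $S(x)>S(\xi)\ge0$.

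Put $T=S+z$ and $r=(y^2+z^2)^{1/2}$. By (16), on $[\xi,x]$,

$$r'=\frac kh\,\frac{z^2-y^2}{r}\le\frac{kz}{h}=T'.$$

Since $T(\xi)\ge z(\xi)=r(\xi)$, it follows that $T(x)\ge r(x)\ge y(x)$. We also have $T(x)\ge S(x)$. Now (18) gives

$$\frac{G-2x^2z}{k+2}=x^2T-(k+4)\left(xy+(k-1)S\right)\ge T\left[x(x-k-4)-(k+4)(k-1)_+\right].$$

By (20), $x(x-k-4)>2(k+4)$, while $(k-1)_+\le3/2$. The bracket is therefore positive.

(b) By (20), $x^2>(k+2)(k+4)$. Substituting $xy=bz$ in (18) and using $G\ge0$, we find

$$(k+2)\left[1-\frac{(k+4)(k-1)}{x^2}\right]S\ \ge\ (k+4)\left[1-\frac{(k+2)b}{x^2}\right]|z|\ >\ (k+4-b)|z|.$$

If $k\ge1$, the bracket on the left is at most $1$. The claim follows because $S\ge0$ and $k+4\ge2k+1=d$. If $k<1$, that bracket is at most $3/(k+2)$, so

$$(k+2)S>\tfrac13(k+2)(k+4-b)|z|.$$

The claim follows because $(k+2)(k+4)/3\ge2k+1$ and $(k+2)/3\le1$. □

**Proof of Theorem 1:** By Lemma 1(b), it suffices to prove $I(t)>0$ at each matched node. Replacing $c(h)$ by $c(h/t)$ and $R$ by $x=tR$ preserves (8), the value of $b$ and the sign of $I$. We may therefore assume $t=1$ and $R=x$. Then $I$ is a positive multiple of

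$$P=\int_0^x\psi(h^2)h^mJ_{m-1}(h)\,dh.$$

If $x\le\xi_1$, then (4) gives $J_{m-1}(x)>0$. By interlacing, $x$ lies below the first positive zero of $J_{m-1}$, and so $P>0$. Assume from now on that $x>\xi_1$, and put $U=x^2$.

The function $q$ is positive. It is also nonincreasing. Otherwise convexity would bound it below by a positive constant near infinity, and

$$\psi(0)=\int_0^\infty u\psi''(u)\,du=\int_0^\infty u^{(3-d)/4}q(u)\,du$$

would be infinite. Hence

$$\theta=-\frac{U\psi''(U)}{\psi'(U)}>0,\qquad \eta=-\frac{Uq'(U)}{q(U)}\ge0.$$

The Cauchy-Schwarz inequality applied to (6) gives $(\psi')^2\le\psi\psi''$ and $(\psi'')^2\le\psi'\psi'''$. Since $b=-2U\psi'(U)/\psi(U)$, we obtain

$$b\le2\theta,\qquad \theta\le-\frac{U\psi'''(U)}{\psi''(U)}=\eta+\frac{d+1}{4}\le\eta+m.$$

Consequently the number $\omega=(m-\theta)b/\theta$ satisfies

$$-2\eta\le\omega\le d-b. \tag{21}$$

We now integrate by parts. Each $u^i\psi^{(i)}(u)$ is bounded by (6), and it follows that all boundary terms at $0$ below are $O(h^d)$ and vanish. Two applications of $(h^\mu J_\mu)'=h^\mu J_{\mu-1}$ give

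$$P=\psi(U)x^mJ_m(x)-2\psi'(U)x^{m+1}J_{m+1}(x)+4\int_0^xq(h^2)h^{3/2}J_{m+1}(h)\,dh.$$

Equations (4) and (7) say that $\psi(U)J_m(x)=-2x\psi'(U)J_{m-1}(x)$. Because $J_{m-1}+J_{m+1}=2mJ_m/x$, the two boundary terms add up to

$$-4m\psi'(U)x^mJ_m(x)=\frac{4m}{\theta}\,q(U)\,xy(x).$$

Two further integrations by parts give

$$\int_0^xq(h^2)H'(h)\,dh=q(U)H(x)-q'(U)G(x)+\int_0^x2hq''(h^2)G(h)\,dh.$$

The last integral is nonnegative by (8) and (19). Using (17) and $xy=bz$, we conclude that

$$\frac{P}{4q(U)}\ge\omega z(x)+(k+2)S(x)+\eta\,\frac{G(x)}{x^2}. \tag{22}$$

If $z(x)>0$, then by (21) the right side of (22) is at least $(k+2)S+\eta(G/x^2-2z)$, which is positive by Lemma 2(a). If $z(x)<0$, then by (19) and (21) it is at least $(k+2)S-(d-b)|z|$, which is positive by Lemma 2(b). Finally, $z(x)=0$ is impossible, since it would force $y(x)=0$. □

**Proof of Theorem 2:** Differentiation under the integral in (6) gives $h^i|c^{(i)}(h)|\le C\,c(h/2)$ for each $i$. Hence

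$$|\Delta^ic(h)|+h|(\Delta^ic)'(h)|\le Ch^{-2i}c(h/2). \tag{23}$$

Also $h^dc(h)\to0$ as $h\to\infty$, since $c$ is decreasing and satisfies (9). Let $E[g]=\int_R^\infty g\phi_th^{d-1}dh$. If $b$ is finite, $t>0$ and $\mathcal{B}\phi_t=0$, Green's formula gives

$$t^2E[g]=-E[\Delta g]-R^{d-2}\Omega_d(tR)\,\mathcal{B}g\qquad\text{for } g=c,\ \Delta c,\ \Delta^2c. \tag{24}$$

Since $I=f-E[c]$, the first two cases prove (11).

(a) By (10) and (12), there is $\delta>0$ such that $f(t)\ge\delta\min(1,t^{-k-4})$ for all $t>0$. Let $R\ge1$ and take $b$ from (7). Since $-\psi'/\psi$ is nonincreasing, $b\le CR^2$. Then (23) gives $|\mathcal{B}\Delta c|\le C\,c(R/2)$. At every matched node, (11) now yields

$$|I(t)-f(t)|\le Ct^{-k-4}\left(R^{k-1}c(R/2)+\int_R^\infty c(h/2)h^{k-4}\,dh\right),$$

with $C$ independent of $t$ and $R$. We also have $|I(t)-f(t)|\le\int_R^\infty c(h)h^{d-1}dh$. Thus $|I(t)-f(t)|\le\varepsilon(R)\min(1,t^{-k-4})$, where $\varepsilon(R)\to0$ as $R\to\infty$. Once $\varepsilon(R)<\delta$, all the $I(t_j)$ are positive and Lemma 1(b) applies.

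(b) Put $D=(\Delta c/c)'$. Suppose that $c$ has an orthogonal discretization on $[0,R]$ and that $D(R)\ne0$. We show that (12) holds. The parameter $b$ is finite, because $c(R)>0$. The numbers $\mathcal{B}c$ and $\mathcal{B}\Delta c$ are not both zero, since $\mathcal{B}c=0$ implies $\mathcal{B}\Delta c=Rc(R)D(R)$.

As $x\to\infty$,

$$(z,y)=\sqrt{2/\pi}\,\left(\cos(x-k\pi/2),\ \sin(x-k\pi/2)\right)+O(1/x).$$

So for each large integer $n$, equation (4) has a solution $\tau_nR=n\pi+k\pi/2+O(1/n)$, and $(-1)^n\tau_n^k\Omega_d(\tau_nR)$ tends to a positive limit. By the third case of (24), the last term in (11) is $O(\tau_n^{-k-6})$. Hence there is $\delta>0$ such that

$$I(\tau_n)\le f(\tau_n)-\delta\tau_n^{-k-4}$$

for all large $n$ of one parity. Lemma 1(a) gives $I(\tau_n)\ge0$. Since $f$ is decreasing and $\tau_{n+2}/\tau_n\to1$, condition (12) follows.

It remains to show that the zeros of $D$ are isolated when (12) fails. The function $D$ is real analytic on $(0,\infty)$, so otherwise $\Delta c=\kappa c$ for a constant $\kappa$. For $d\ge2$, a solution bounded near $0$ is a multiple of $\Omega_d(\sqrt{-\kappa}\,h)$. Such a function is constant, is unbounded, or changes sign, and so is not in $\Phi$. For $d=1$, the only solutions in $\Phi$ are multiples of $e^{-ah}$, and these satisfy (12). □

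**Proof of Theorem 3:** We first recall why (13), for $0<\alpha<4$, depends only on the restriction of $c$ to $[0,R]$. Let $X$ be one coordinate of a uniformly distributed unit vector in $\mathbb{R}^d$, so that $\Omega_d(x)=\mathbb{E}\cos(xX)$. The function

$$\Lambda(x)=3-4\Omega_d(x)+\Omega_d(2x)=2\,\mathbb{E}\left(1-\cos(xX)\right)^2$$

is nonnegative, bounded, and $O(x^4)$ at $0$. By Tonelli's theorem,

$$\int_0^{R/2}\frac{3c(0)-4c(h)+c(2h)}{h^{1+\alpha}}\,dh=\int t^\alpha\left(\int_0^{tR/2}\frac{\Lambda(x)}{x^{1+\alpha}}\,dx\right)F(dt).$$

The inner integral increases to a finite positive limit, so the left side is finite exactly when (13) holds. The same computation applies to the measure with masses $p_j$ at $t_j$. Therefore (13) implies $\sum_jp_j(1+t_j)^\alpha<\infty$. For $\alpha\le0$ this is immediate.

Let $n=1$ in (a) and $n=3$ in (b), so that $\alpha=n-k$. For $i\le n$, we have $|\phi_t^{(i)}(h)|\le C(1+t)^{n-k}$, locally uniformly in $h>0$. As in Schoenberg (1938), both (1) and the series in (3) can then be differentiated $n$ times on $(0,\infty)$, under the integral and term by term. They agree on $(0,R]$, so their derivatives agree at $R$.

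The vectors $(\phi_{t_j}(R),\phi_{t_j}'(R))$ lie on one line through the origin. Hence $(c(R),c'(R))$ lies on that line, which proves (a). When $n=3$, so does $(\Delta c(R),(\Delta c)'(R))$, because $\Delta\phi_t=-t^2\phi_t$. This proves (b).

For (c), assume $c(0)>0$. By (b), $\Delta c=\kappa c$ on some interval $(0,\varepsilon)$. The function $c$ is bounded, and for $d=1$ condition (13) gives $c'(0)=0$. Thus $c(h)=c(0)\Omega_d(\tau h)$ near $0$, where $\tau^2=-\kappa$. Since $c\le c(0)$, we may take $\tau$ real and nonnegative. A characteristic function that is smooth near the origin has finite moments, determined by its derivatives there. Hence $\int t^{2i}F(dt)=c(0)\tau^{2i}$ for $i=0,1,2$. It follows that $\int(t^2-\tau^2)^2F(dt)=0$, so $F$ is concentrated at $\tau$. □

**Proof of Theorem 4:** By rescaling, take $a=1$. For every real $\mu$ and $u>0$,

$$\psi_\mu(u):=M_\mu(\sqrt u)=2^{-\mu-1}\int_0^\infty e^{-su}e^{-1/(4s)}s^{-\mu-1}\,ds. \tag{25}$$

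So $\psi_\mu$ is completely monotone, $\psi_\mu'=-\psi_{\mu-1}/2$, and $M_\nu\in\Phi$. Since $K_{\nu-2}=K_{2-\nu}$,

$$q(u)=\tfrac14u^{(d+1)/4}\psi_{\nu-2}(u)=\tfrac14u^{(d+4\nu-7)/4}\psi_{2-\nu}(u).$$

If $d+4\nu\le7$, then $d\le6$ and $q$ is a product of completely monotone functions. It is therefore convex, and Theorem 1 applies.

If $d+4\nu>7$, then (9) holds and (12) fails, because $f$ is proportional to $(1+t^2)^{-\nu-d/2}$. The recurrence for $K_\nu$ gives

$$\Delta M_\nu=h^2M_{\nu-2}-dM_{\nu-1}=M_\nu-(2\nu+d-2)M_{\nu-1}.$$

Therefore

$$\left(\frac{\Delta M_\nu}{M_\nu}\right)'=(2\nu+d-2)\,h\,\frac{M_\nu M_{\nu-2}-M_{\nu-1}^2}{M_\nu^2}. \tag{26}$$

Here $2\nu+d-2>0$, and the numerator is strictly positive by the Cauchy-Schwarz inequality applied to (25). Theorem 2(b) now excludes every window. □

**Proof of Theorem 5:** Again take $a=1$. We use

$$c'(h)=-hM_{\nu-1}(h),\qquad \phi_t'(h)=-\frac{t^2h}{d}\,\Omega_{d+2}(th). \tag{27}$$

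For positive nodes, orthogonality of the $\phi_{t_j}'$ for (2) is thus the same as orthogonality of the $\Omega_{d+2}(t_jh)$ for the weight $h^{d+1}$.

Suppose that the expansion exists. Since $c(0)-c(h)=O(h^2)$, Fatou's lemma gives $\sum_jp_jt_j^2<\infty$. Termwise differentiation then yields an orthogonal discretization of $M_{\nu-1}$ in dimension $d+2$. By Theorem 4, $d+2+4(\nu-1)\le7$, that is, $d+4\nu\le9$.

Conversely, under this condition Theorem 4 gives $M_{\nu-1}(h)=\sum_{j\ge1}\tilde p_j\Omega_{d+2}(t_jh)$ on $[0,R]$, with matched nodes and $\tilde p_j>0$. Integrating by means of (27), we get

$$c=p_0+\sum_{j\ge1}p_j\phi_{t_j},\qquad p_j=d\tilde p_j/t_j^2>0,$$

with uniform convergence. To show that $p_0>0$, consider the functional

$$\mathcal{L}g=\Delta c(R)\int_0^Rg(h)h^{d-1}\,dh-R^{d-1}c'(R)g(R).$$

The functions $\phi_{t_j}'/h$ and $c'/h$ satisfy the same boundary condition at $R$. Because $\Delta g=d\,(g'/h)+h\,(g'/h)'$, this means that $\phi_{t_j}'\Delta c=c'\Delta\phi_{t_j}$ at $R$. Hence

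$$\mathcal{L}\phi_{t_j}=-R^{d-1}t_j^{-2}\left(\phi_{t_j}'\Delta c-c'\Delta\phi_{t_j}\right)(R)=0,$$

and so $\mathcal{L}c=p_0\,\mathcal{L}1$. Now $\mathcal{L}1=R^{d+2}M_{\nu-2}(R)/d>0$. Also, since $R^{d-1}c'(R)=\int_0^R(\Delta c)h^{d-1}dh$,

$$\mathcal{L}c=c(R)\int_0^R\left(\frac{\Delta c}{c}(R)-\frac{\Delta c}{c}(h)\right)c(h)h^{d-1}\,dh.$$

This is positive, because (26) is positive for $\nu>1$. Thus $p_0>0$. □
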